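# Rate-Optimal Adaptive Linear Control against Delayed Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown linear system with i.i.d. noise can be controlled with $\sqrt T$ regret when its convex costs are fixed in advance. We ask how slowly an adversary must react for this rate to survive, and let the cost at time $t$ depend on the trajectory up to time $t-D$. The answer depends on the noise law. Up to logarithmic factors, the minimax regret is $\sqrt T+T^{2/3}D^{-1/3}$ over sub-Gaussian laws and $\sqrt T+(T/D)^{2/3}$ over Gaussian laws. For Gaussian noise of full rank, a delay logarithmic in $T$ already permits $\sqrt T$ regret. All our algorithms run in polynomial time.

## 1 Introduction

Consider a learner who controls the system
$$x_{t+1}=Ax_t+Bu_t+w_t$$
without knowing $A$ or $B$. The disturbances $w_t$ are i.i.d., and in round $t$ the learner pays $c_t(x_t,u_t)$ for a convex function $c_t$ chosen by an adversary. Its regret is its total cost minus that of the best stable linear controller in hindsight.

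Cassel, Cohen and Koren [7] obtained regret $\widetilde O(\sqrt T)$ for this problem. Their controller follows a randomly chosen optimistic policy and rarely changes it. Their analysis therefore needs an oblivious adversary, who cannot learn the random choice by watching the system. For costs that react to the trajectory, the best bound we know of is $\widetilde O(T^{2/3})$ [12, 14], however slow the reaction.

In this paper we determine how much obliviousness is needed. Call an adversary *$D$-delayed* if $c_t$ may depend on all states and inputs up to time $t-D$. Thus $D=1$ is the usual adaptive adversary, and $D=T$ is the oblivious one. Up to logarithmic factors, our results are as follows.

| Noise laws | Minimax regret | Delay at which it reaches $\sqrt T$ |
|---|---|---|
| sub-Gaussian | $\sqrt T+T^{2/3}D^{-1/3}$ | $T^{1/2}$ |
| Gaussian, any covariance | $\sqrt T+T^{2/3}D^{-2/3}$ | $T^{1/4}$ |
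| $\mathcal N(0,I)$ | $\sqrt T$ once $D\ge 2\gamma^{-1}\log T+4$ | at most logarithmic |

Here $\gamma$ is the stability margin. The last row is the noise model of the main theorem of [7], and it shows that the adversary may see all but the last $O(\log T)$ rounds. We also show that a delay of order $1/\gamma$ can be necessary there. Against oblivious costs, all three rows have the same rate.

**Techniques.** We use the optimistic experts of [7], but never sample one of them. Instead we play their weighted average, and explore by tilting the weights with a random vector of mean zero. The tilt must be refreshed before the adversary can use it, and the cost of refreshing determines the rate.

Changing the tilt gradually over $D$ rounds costs about $1/D$ per round. We show that the effect of this change can be written as a small rescaling of the disturbances. For Gaussian noise the expected cost is smooth in this rescaling, even for singular covariances and nonsmooth costs, so the price falls to $1/D^2$.

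For noise of full rank, we resample the tilt from its posterior given the current state. This makes refreshing essentially free. The lower bounds use convex costs that charge a learner for changing its feedback gain, but are indifferent among constant gains.

**Related work.** With known dynamics, $\sqrt T$ regret is attained by online gradient descent over disturbance action policies [2], and adaptivity of the costs causes no loss. Xu [15] gives a recent general treatment. With unknown dynamics, the same rate was obtained for a fixed convex cost in [13], for i.i.d. costs in [6], and for oblivious costs in [7].

Altschuler and Talwar [3] study the conflict between rare switching and adaptive adversaries. Other restricted adversaries appear in [5, 8], and delayed ones in coding theory [11]. In our model the adversary is late and the learner's feedback is immediate, unlike in the literature on delayed feedback.

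Our resampling step adapts the classical realization of a mixture of policies by a Markov policy [10]. We implement it with reconstructed disturbances, as in system level synthesis [4].

## 2 Preliminaries

### 2.1 Problem setup

Let $x_1=w_0$, $z_t=(x_t,u_t)\in\mathbb R^n$ with $n=d_x+d_u$, and $\Theta=(A\;B)$. In round $t$ the learner sees $x_t$, chooses $u_t$, and then sees the function $c_t$. A matrix $Q$ is *$(\kappa,\gamma)$-stable* if $\|Q^h\|\le\kappa(1-\gamma)^h$ for all $h\ge0$. The learner knows $T$, $D$, $\kappa\ge1$ and $\gamma\le1/2$. We assume the following.

- **Stable system.** $A$ is $(\kappa,\gamma)$-stable and $\|B\|\le\kappa$.
- **Known sub-Gaussian noise.** The $w_t$ are i.i.d. from a known law with covariance $\Sigma$, and $\mathbb Ee^{\langle v,w_t\rangle}\le e^{\|v\|^2/2}$ for all $v$.
- **Delayed convex costs.** The function $c_t$ is determined by $z_1,\dots,z_{t-D}$ and the adversary's own coins. It is convex, $c_t(0)=0$, and its subgradients at $z$ have norm at most $1+\|z\|$.

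This growth condition covers Lipschitz and quadratic costs, as in [14] and [7, Appendix B]. Our lower bounds use the quadratic growth. Without it, a few inputs of size $\sqrt T$ would identify $B$ cheaply.

Let $\Pi$ be the set of $K$ such that $\|K\|\le\kappa$ and $A+BK$ is $(\kappa,\gamma)$-stable. It contains the strongly stable controllers of [7]. Let $z_t^K$ be the trajectory of $u=Kx$ under the same disturbances. Regret is measured on the realized cost functions:
$$\mathrm{regret}_T=\sum_{t=1}^Tc_t(z_t)-\inf_{K\in\Pi}\sum_{t=1}^Tc_t(z^K_t).$$

**Conventions.** $\widetilde O$ hides factors polynomial in $n,\kappa,1/\gamma$ and $\log(T/\delta)$, which we do not optimize. "With high probability" (w.h.p.) means with probability at least $1-\delta/T$. In the upper bounds we assume that $T$ exceeds a suitable $\widetilde O(1)$ threshold, since otherwise playing zero suffices. Fix $R=\widetilde O(1)$, $R\ge1$, with $\mathbb E[\|w\|^2\mathbf 1\{\|w\|>R\}]\le\delta/T^3$.

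Our algorithms query $c_t$ only inside a ball of radius $C=\widetilde O(1)$, where $C$ does not depend on the costs. W.h.p. this ball contains their trajectories and those of all comparators. The function $\min_y\{c_t(y)+(1+C)\|z-y\|\}$ is convex, is $(1+C)$-Lipschitz, and equals $c_t$ on the ball. After rescaling, we may therefore treat the costs as $1$-Lipschitz in the upper bounds.

### 2.2 Disturbance Action Policies

Let $H=1+\lceil\gamma^{-1}\log T\rceil$. A disturbance action policy [2] plays $u_t=\sum_{h=1}^HM^{[h]}w_{t-h}$. We use the convex set
$$\mathcal M=\{M:\ \|M^{[h]}\|_F\le\kappa^2\sqrt n\,(1-\gamma)^{h-1}\text{ for }1\le h\le H\}.$$
The *response* of $M$ is $\Phi(M)=(\Phi_1\cdots\Phi_H)$, where
$$\Phi_h=\begin{pmatrix}X_h\\ M^{[h]}\end{pmatrix},\qquad X_1=I,\qquad X_{h+1}=\Theta\Phi_h. \tag{1}$$
It is affine in $M$, and $\|X_{H+1}\|=\widetilde O(1/T)$ on $\mathcal M$.

Write $\omega_t=(w_{t-1},\dots,w_{t-H})$, with $w_s=0$ for $s<0$. For $K\in\Pi$, the policy $M_K^{[h]}=K(A+BK)^{h-1}$ lies in $\mathcal M$, and w.h.p.
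$$\|z_t^K-\Phi(M_K)\omega_t\|=\widetilde O(1/T)\qquad\text{for all }t\text{ and }K. \tag{2}$$
Let $\omega$ consist of $H$ fresh disturbances, and put $S=I_H\otimes\Sigma^{1/2}$ and $F_t(\Phi)=\mathbb E_\omega\,c_t(\Phi\omega)$. Then $F_t$ is convex, and $|F_t(\Phi)-F_t(\Phi')|\le\|(\Phi-\Phi')S\|_F$.

## 3 Algorithms and Main Results

**Theorem 1.** *Let $r=2$ if the noise is Gaussian, with any covariance $\Sigma\preceq I$, and $r=1$ otherwise. For every $D\ge1$, a polynomial-time algorithm guarantees, against every $D$-delayed adversary,*
$$\mathbb E\,\mathrm{regret}_T=\widetilde O\big(\sqrt T+T^{2/3}D^{-r/3}\big).$$

**Theorem 2.** *Let $w_t\sim\mathcal N(0,I)$ and $D\ge2H$. A polynomial-time algorithm guarantees, against every $D$-delayed adversary, $\mathrm{regret}_T=\widetilde O(\sqrt T)$ with probability at least $1-\delta$.*

A change of coordinates extends Theorem 2 to any invertible $\Sigma$. The delay is the same, and the regret gains a factor polynomial in $\|\Sigma^{-1}\|$.

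**Theorem 3.** *Let $\kappa\ge4$ and let $T$ exceed an absolute constant. There is an absolute $c>0$ such that the following hold.*

1. *Let $d_x\ge12$ and $d_u\ge3$. There are a sub-Gaussian law ($r=1$) and a Gaussian law ($r=2$) such that, for every $D$ and every algorithm, some system and $D$-delayed adversary force*
$$\mathbb E\,\mathrm{regret}_T\ge c\big(\sqrt T+T^{2/3}D^{-r/3}(\log T)^{-1/3}\big).$$
2. *Let $w_t\sim\mathcal N(0,I)$ and $D\le\min\{1/(2\gamma),\,d_x-2,\,T/2\}$. For every algorithm, some system and $D$-delayed adversary force $\mathbb E\,\mathrm{regret}_T\ge cT^{2/3}(\log T)^{-1/6}$.*

We describe the algorithms below and analyze them in Section 4. Theorem 3 is proved in Appendix A, and Appendix B states the standard tools that we use.

### 3.1 Prerequisites: optimistic experts

This component comes from [7], which builds on [9]. A *model* is a pair $(\widehat\Phi,N)$ of affine matrix-valued maps on $\mathcal M$ whose dimensions, norms and Lipschitz constants are $\widetilde O(1)$. It is *valid* if
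$$\|(\widehat\Phi(M)-\Phi(M))S\|_F\le\|N(M)\|_F\qquad\text{for all }M\in\mathcal M.$$

Let $(\widehat\Phi_t,N_t)$ be the model used in round $t$. List the entries of $N_t$ and their negatives as $N_{t,1},\dots,N_{t,m}$, so that $\|N_t\|_F\le\sqrt m\max_kN_{t,k}$. We maintain experts $M_{t,1},\dots,M_{t,m}\in\mathcal M$ and a probability vector $q_t\in\mathbb R^m$.

To *update the experts*, draw a simulated copy $\tilde\omega_t$ of $\omega$, with each block projected onto the ball of radius $R$, and set
$$\ell_{t,k}(M)=c_t(\widehat\Phi_t(M)\tilde\omega_t)-\sqrt m\,N_{t,k}(M).$$
Each $M_{t,k}$ takes a projected gradient step on $\ell_{t,k}$. The vector $q_t$ takes one on the linear loss $q\mapsto\sum_kq_k\ell_{t,k}(M_{t,k})$. All step sizes are $T^{-1/2}$, so all iterates move by $\widetilde O(T^{-1/2})$ per round.

The uncertainty of the mixture is
$$b_t=\sum_kq_{t,k}\|N_t(M_{t,k})\|_F .$$
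Models change only at the *doubling times* of an increasing matrix sequence $V_t$. Starting from a given $\tau_0$, the time $\tau_{i+1}$ is the first $t$ with $\det V_t>2\det V_{\tau_i}$.

### 3.2 Key idea: tilting the mixture

For $\zeta\in\mathbb R^m$ with $\|\zeta\|_\infty\le1/4$, define
$$\lambda_{t,k}(\zeta)=q_{t,k}\big(1+\zeta_k-\langle q_t,\zeta\rangle\big),\qquad M_t(\zeta)=\sum_k\lambda_{t,k}(\zeta)M_{t,k}.$$
These weights are affine in $\zeta$, sum to one, and lie in $[q_{t,k}/2,\,3q_{t,k}/2]$.

Tilting along the coordinate vectors $\mathbf e_k$ exposes all of the uncertainty. For $0<a\le1/4$,
$$b_t\le(1+m/a)\max_{k,\pm}\|N_t(M_t(\pm a\mathbf e_k))\|_F. \tag{3}$$
Indeed, with $\bar N=N_t(M_t(0))$, we have $N_t(M_t(\pm a\mathbf e_k))=\bar N\pm aq_{t,k}(N_t(M_{t,k})-\bar N)$. For one of the two signs, the norm of this sum is at least the norm of each summand. The triangle inequality now gives (3).

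Our first algorithm assigns a policy $\bar M_s$ to the *disturbance* $w_s$, and keeps it for all later responses to $w_s$. To estimate the system, we use the unrolled dynamics
$$x_t=\Psi\rho_t+w_{t-1}+A^Hx_{t-H},\qquad \rho_t=(u_{t-1},\dots,u_{t-H},w_{t-2},\dots,w_{t-H}),$$
where $\Psi=(B,\dots,A^{H-1}B,A,\dots,A^{H-1})$ and $z_s=0$ for $s\le0$. Under the inputs $u_t=\sum_h\bar M_{t-h}^{[h]}w_{t-h}$, the vector $\rho_t$ would equal
$$\rho_t^\circ=\sum_{h=1}^{2H}P_h(\bar M_{t-h})w_{t-h}$$
for known affine maps $P_h$. Put $P=(P_1\cdots P_H)$, and note that $X_h(M)=\Psi P_h(M)$ for $2\le h\le H$.

**Algorithm 1** (for $4H\le D\le T^{1/(2r)}$).

Set $L=\lfloor D/4\rfloor$ and $p=\frac12(D^{2r}/T)^{1/3}$. Draw independent *knots* $\zeta_0,\zeta_L,\zeta_{2L},\dots$. Each is zero with probability $1-p$, and otherwise uniform on $\{\pm\mathbf e_k/4\}$. Define the remaining $\zeta_t$ by linear interpolation. Set $\bar M_s=0$ and $\hat w_s=0$ for $s\le0$. In round $t$:

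1. Set $\bar M_t=M_t(\zeta_t)$ and play $u_t=\sum_{h=1}^H\bar M_{t-h}^{[h]}\hat w_{t-h}$.
2. Let $\widetilde\Theta$ be the ridge estimate of $\Theta$ from $(z_s,x_{s+1})_{s<t}$. Let $\hat w_t$ be the projection of $x_{t+1}-\widetilde\Theta z_t$ onto the ball of radius $R$.
3. Let $\tau\le\max\{t-D,0\}$ be the latest doubling time, with $\tau_0=0$, of
$$V_j=I+\sum_{1\le s\le j-H}P(\bar M_s)S^2P(\bar M_s)^{\top}.$$
Put $U_t=V_\tau$. Let $\widehat\Psi$ be the ridge estimate from $(\hat\rho_s,x_s)_{s\le\tau}$, where $\hat\rho_s$ is $\rho_s$ with $\hat w$ in place of $w$.
4. Define $\widehat\Phi_t$ by using $\widehat\Psi P_h(M)$ in place of $X_h$ for $h\ge2$. Put $N_t(M)=\beta U_t^{-1/2}P(M)S$, and update the experts.

Here $\beta=\widetilde O(1)$ is sufficiently large. An estimate $\widehat\Psi$ whose norm exceeds a suitable $\widetilde O(1)$ bound is replaced by zero. This keeps the models bounded, and w.h.p. it never happens.

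### 3.3 Full-rank noise: resampling the tilt

When $w_t\sim\mathcal N(0,I)$, each of several nearby policies could have produced the current state. Our second algorithm draws one of them from the posterior. It then acts as though the last disturbance had been the one that this policy requires.

**Algorithm 2** (for $D=2H$).

Let $T_0=\lceil\sqrt T\rceil$ and $t_1=T_0+D+1$. Play independent $\mathcal N(0,I)$ inputs before time $t_1$. Let $\Xi=\{\pm a\mathbf e_k:k\le m\}$, and set the *virtual disturbances* $v_s$ to zero for $s<t_1-1$. In round $t\ge t_1$:

1. Let $\tau\le t-D-1$ be the latest doubling time, with $\tau_0=T_0$, of $V_j=I+\sum_{s\le j}z_sz_s^\top$. Put $U_t=V_\tau$, and let $\widehat\Theta_t$ be the ridge estimate from $(z_s,x_{s+1})_{s\le\tau}$.
2. Define $\widehat\Phi_t$ by (1) with $\widehat\Theta_t$ in place of $\Theta$, and put $N_t=\beta U_t^{-1/2}\widehat\Phi_t$. For $\zeta\in\Xi$, let $\Phi_t^\zeta=\widehat\Phi_t(M_t(\zeta))$, with state blocks $X^\zeta_{t,h}$, and let
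$$\mu_t(\zeta)=\sum_{h=2}^HX_{t,h}^\zeta v_{t-h}.$$
3. Draw $\zeta_t\in\Xi$ with probability proportional to $\exp(-\|x_t-\mu_t(\zeta)\|^2/2)$. Set $v_{t-1}=x_t-\mu_t(\zeta_t)$.
4. Play $u_t=\sum_{h=1}^HM_t(\zeta_t)^{[h]}v_{t-h}$, and update the experts.

An estimate $(\widehat A\;\widehat B)$ is replaced by zero unless $\|\widehat B\|\le2\kappa$ and $\|\widehat A^h\|\le3\kappa(1-\gamma)^h$ for all $h\le H$. We enlarge $R$ so that $\|x_{t_1}\|\le R$ w.h.p. We choose $a\le1/4$ with $1/a=\widetilde O(1)$ so that
$$\|\mu_t(\zeta)-\mu_t(\zeta')\|\le\tfrac12\quad\text{whenever }\|v_{t-2}\|,\dots,\|v_{t-H}\|\le2R. \tag{4}$$
By construction, $z_t=\Phi_t^{\zeta_t}\nu_t$ exactly, where $\nu_t=(v_{t-1},\dots,v_{t-H})$.

## 4 Analysis

Let $\mathcal F_t$ be generated by the adversary's coins, all the simulated samples, and $(z_s,\zeta_s)_{1\le s\le t}$. Both algorithms build their models from delayed data, so
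$$c_s,\ \widehat\Phi_s,\ N_s,\ q_s,\ M_{s,k}\quad(s\le t)\quad\text{are }\mathcal F_{t-D}\text{-measurable}. \tag{5}$$
A $D$-delayed adversary is also $D'$-delayed for $D'\le D$, so we may always decrease $D$.

### 4.1 The optimistic mixture

**Lemma 4 (optimism).** *W.h.p., if all the models are valid, then*
$$\sum_t\sum_kq_{t,k}F_t(\widehat\Phi_t(M_{t,k}))\le\inf_{K\in\Pi}\sum_tc_t(z_t^K)+\widetilde O\Big(\sqrt T+\sum_tb_t\Big),$$
*and the same bound holds with $\Phi$ in place of $\widehat\Phi_t$.*

**Proof.** Projected gradient descent has regret $\widetilde O(\sqrt T)$ on every interval, from any starting point [16]. By Lemma 13, the rounds split into $\widetilde O(1)$ intervals on which the model is constant. Fix $M\in\mathcal M$. On each interval, compare $q_t$ with the expert $k$ that maximizes $N_{t,k}(M)$, and compare that expert with $M$. This gives
$$\sum_{t,k}q_{t,k}\,c_t(\widehat\Phi_t(M_{t,k})\tilde\omega_t)-\sqrt m\sum_tb_t\le\sum_t\Big[c_t(\widehat\Phi_t(M)\tilde\omega_t)-\|N_t(M)\|_F\Big]+\widetilde O(\sqrt T).$$
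The sample $\tilde\omega_t$ is independent of the other quantities in round $t$. By Azuma's inequality and a net over $\mathcal M$, we may replace the sampled costs by $F_t$ at a price of $\widetilde O(\sqrt T)$. Validity then bounds each bracket by $F_t(\Phi(M))$.

For $t>H$, the vector $\omega_t$ is independent of $\mathcal F_{t-H}$, which determines $c_t$. Lemma 14 therefore gives
$$\sum_tF_t(\Phi(M))\le\sum_tc_t(\Phi(M)\omega_t)+\widetilde O(\sqrt T)$$
uniformly in $M$. The first claim follows from (2). By validity, replacing $\widehat\Phi_t$ by $\Phi$ changes the left side by at most $\sum_tb_t$. ∎

### 4.2 Proof of Theorem 1

The next three lemmas concern Algorithm 1. The tilt $\zeta_s$ depends only on knots within distance less than $L$ of $s$, and $D-H\ge2L$. Hence, for $t>H$,
$$\mathcal F_{t-D},\quad(\zeta_{t-H},\dots,\zeta_t)\quad\text{and}\quad\omega_t\quad\text{are independent}. \tag{6}$$

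**Lemma 5 (estimation).** *W.h.p., $\sum_t\|\hat w_t-w_t\|^2=\widetilde O(1)$ and all the models are valid.*

**Proof.** The inputs are always $\widetilde O(1)$. W.h.p. all $\|w_t\|\le R$, and then the states are $\widetilde O(1)$ too. Put $G_t=I+\sum_{s\le t}z_sz_s^\top$. By Lemma 12,
$$\|\hat w_t-w_t\|^2\le\widetilde O(1)\min\{1,z_t^\top G_{t-1}^{-1}z_t\}\le\widetilde O(1)\,z_t^\top G_t^{-1}z_t .$$
Summing with Lemma 13 gives the first claim.

It follows that $x_t=\Psi\hat\rho_t+w_{t-1}$ up to errors whose squares sum to $\widetilde O(1)$. Let $\widehat V_\tau=I+\sum_{s\le\tau}\hat\rho_s\hat\rho_s^\top$. Lemma 12 gives $\|(\widehat\Psi-\Psi)\widehat V_\tau^{1/2}\|_F=\widetilde O(1)$. For validity, it remains to show that $V_\tau\preceq\widetilde O(1)\widehat V_\tau$.

Let $\mathcal H_t$ be generated by $\mathcal F_t$ and all the knots. By (5), $\mathcal H_{t-H}$ determines $\bar M_s$ for $s<t$. So
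$$\mathbb E[\rho_t^\circ\rho_t^{\circ\top}\mid\mathcal H_{t-H}]\succeq\sum_{h\le\min\{H,t-1\}}P_h(\bar M_{t-h})\Sigma P_h(\bar M_{t-h})^\top .$$
Summed over $t\le\tau$, the right side dominates $V_\tau-I$.

Apply the second part of Lemma 14 to $\min\{\langle v,\rho_t^\circ\rangle^2,C'\}$, for $v$ in a $T^{-2}$-net of the unit sphere. For large enough $C'=\widetilde O(1)$, the truncation changes each conditional mean by at most $1/T$, as long as the earlier disturbances have norm at most $R$. We obtain
$$V_\tau\preceq2\sum_{t\le\tau}\rho_t^\circ\rho_t^{\circ\top}+\widetilde O(1)I.$$
The right side is at most $\widetilde O(1)\widehat V_\tau$, because $\sum_t\|\hat\rho_t-\rho_t^\circ\|^2=\widetilde O(1)$. ∎

**Lemma 6 (exploration).** $\mathbb E\sum_tb_t=\widetilde O(\sqrt{T/p}+D/p)$.

**Proof.** Let $a_t=\|U_t^{-1/2}P(\bar M_t)S\|_F$. If no doubling time lies in $(t-D,t+H]$, then $V_{t+H}\preceq2U_t$, and so
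$$a_t^2\le2\operatorname{tr}\big(V_{t+H}^{-1}(V_{t+H}-V_{t+H-1})\big).$$
There are only $\widetilde O(D)$ other rounds. By Lemma 13, $\sum_t\min\{a_t^2,1/D\}=\widetilde O(1)$ always.

Let $a\in[1/8,1/4]$ be a quarter of the interpolation weight of the knot nearest to $t$. Given $\mathcal F_{t-D}$, the tilt $\zeta_t$ takes each value $\pm a\mathbf e_k$ with probability at least $p(1-p)/(2m)$. By (3), $a_t\ge b_t/\widetilde O(1)$ with at least this probability.

Thus $Y_t=\min\{b_t^2,1/D\}$ satisfies $\mathbb E\sum_tY_t=\widetilde O(1/p)$. Since $b_t=\widetilde O(1)$, we have $b_t\le\sqrt{Y_t}+\widetilde O(D)Y_t$. Sum over $t$ and apply Cauchy–Schwarz. ∎

The following lemma is where Gaussian noise improves the exponent. For $t>H$, define
$$y_t=\sum_{h=1}^H\Phi_h(M_t(\zeta_{t-h}))\,w_{t-h}.$$

**Lemma 7 (cost of refreshing).**
$$\mathbb E[c_t(y_t)\mid\mathcal F_{t-D}]\le\sum_kq_{t,k}F_t(\Phi(M_{t,k}))+\widetilde O(p/D^r).$$

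**Proof.** Condition on $\mathcal F_{t-D}$, discard the experts with $q_{t,k}=0$, and write $\lambda_k$ for $\lambda_{t,k}$. Put
$$s_{k,h}=\frac{\lambda_k(\zeta_{t-h})}{\lambda_k(\zeta_t)}-1 .$$
Then $1+s_{k,h}\in[1/3,3]$ and $|s_{k,h}|=O(H/L)$. At most three knots are involved, so all the $s_{k,h}$ vanish with probability at least $1-3p$. Hence $\mathbb E\|s_k\|^r=\widetilde O(p/D^r)$.

Since $\Phi_h$ is affine,
$$y_t=\sum_k\lambda_k(\zeta_t)\sum_h\Phi_h(M_{t,k})(1+s_{k,h})w_{t-h}.$$
This is a convex combination of the experts' responses to rescaled disturbances. For $s\in\mathbb R^H$, let
$$G_k(s)=\mathbb E_w\,c_t\Big(\sum_h\Phi_h(M_{t,k})(1+s_h)w_{t-h}\Big).$$
By convexity and (6), $\mathbb E\,c_t(y_t)\le\mathbb E\sum_k\lambda_k(\zeta_t)G_k(s_k)$. Also $G_k(0)=F_t(\Phi(M_{t,k}))$, and $\mathbb E\lambda_k(\zeta_{t-h})=q_{t,k}$ for $0\le h\le H$. Since $G_k$ is $\widetilde O(1)$-Lipschitz, the case $r=1$ follows.

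For Gaussian noise,
$$G_k(s)=\int c_t(\Phi(M_{t,k})Sg)\,\varphi_s(g)\,dg,$$
where $\varphi_s$ is the centered Gaussian density with diagonal covariance blocks $(1+s_h)^2I$. When all $1+s_h\in[1/3,3]$, the first two derivatives of $\varphi_s(g)$ in $s$ are at most $\widetilde O(1)(1+\|g\|^4)\varphi_s(g)$ in norm. The other factor of the integrand is $\widetilde O(\|g\|)$. So $G_k$ has Hessian $\widetilde O(1)$ on this box, and
$$G_k(s_k)\le G_k(0)+\langle\nabla G_k(0),s_k\rangle+\widetilde O(\|s_k\|^2).$$
The linear term contributes nothing, because $\lambda_k(\zeta_t)s_{k,h}=\lambda_k(\zeta_{t-h})-\lambda_k(\zeta_t)$ has mean zero. This proves the case $r=2$. ∎

**Proof of Theorem 1.** Take $\delta=T^{-2}$. Decrease $D$ to $\lfloor T^{1/(2r)}\rfloor$ if it is larger.

Suppose first that $D\ge4H$, and run Algorithm 1. W.h.p., $\sum_{t>H}\|z_t-y_t\|=\widetilde O(\sqrt T)$, because there are only three sources of error:

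- The inputs use $\hat w$ instead of $w$. By Lemma 5 and stability, this contributes $\widetilde O(\sqrt T)$ in total.
- Responses older than $H$ steps contribute $\widetilde O(1/T)$ per round.
- The policies $\bar M_{t-h}$ and $M_t(\zeta_{t-h})$ differ by $\widetilde O(T^{-1/2})$.

Since the inputs are always bounded, the regret and all the sums above have second moment $\widetilde O(T^2)$. The failure events therefore contribute $\widetilde O(1)$ in expectation. Lemmas 4–7 give
$$\mathbb E\,\mathrm{regret}_T=\widetilde O\Big(\sqrt{T/p}+D/p+pT/D^r\Big).$$
By the choice of $p$, the first and third terms are $O(T^{2/3}D^{-r/3})$. So is the second, because $D^{3-r}\le T$.

If $D<4H$, the claim is $\widetilde O(T^{2/3})$, and we explore and then commit, as in [12, 14]. Play uniform $\pm1$ inputs for $\lceil T^{2/3}\rceil$ rounds. The regressors then have covariance $\Gamma=\operatorname{diag}(I,I\otimes\Sigma)$, and the proof of Lemma 5 gives $\|(\widehat\Psi-\Psi)\Gamma^{1/2}\|_F=\widetilde O(T^{-1/3})$.

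Fix the resulting $\widehat\Phi$. From then on, play and estimate disturbances as in Algorithm 1, but choose $\bar M_t$ by gradient descent on $M\mapsto c_t(\widehat\Phi(M)\hat\omega_t)$, where $\hat\omega_t$ stacks the estimated disturbances. This has regret $\widetilde O(\sqrt T)$ on every sequence of losses. As above, $z_t-\Phi(\bar M_t)\omega_t$ and $\hat\omega_t-\omega_t$ have total norm $\widetilde O(\sqrt T)$.

Finally, the disturbance part of $P(M)\omega_t$ does not depend on $M$ and has covariance $I\otimes\Sigma$. Hence $\sup_M\|(\widehat\Phi(M)-\Phi(M))\omega_t\|$ has mean $\widetilde O(T^{-1/3})$ once $H$ further rounds have passed. Together with (2), this gives regret $\widetilde O(T^{2/3})$. ∎

### 4.3 Proof of Theorem 2

We now analyze Algorithm 2, with $D=2H$. Sums run over $t\ge t_1$. Define
$$\varepsilon_t=\max_{\zeta\in\Xi}\Big(\|(\Theta-\widehat\Theta_t)\Phi_t^\zeta\|+\|\Phi_{t+1}^\zeta-\Phi_t^\zeta\|+\|X_{t,H+1}^\zeta\|\Big).$$
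Since $\widehat\Theta_tz_t=\sum_{h=1}^HX_{t,h+1}^{\zeta_t}v_{t-h}$, the dynamics take the form
$$x_{t+1}=\mu_{t+1}(\zeta_t)+w_t+e_t,\qquad\|e_t\|\le\varepsilon_t\|\nu_t\|, \tag{7}$$
where $e_t$ is determined before $w_t$ is drawn.

**Lemma 8 (estimation).** *W.h.p., $V_{T_0}\succeq\frac12T_0I$, all the models are valid, all $\|v_s\|\le2R$, all $\varepsilon_t=\widetilde O(T^{-1/4})$, and $\sum_t\varepsilon_t=\widetilde O(\sqrt T+\sum_tb_t)$.*

**Proof.** Before time $t_1$, the vector $z_t$ is the sum of a predictable vector of norm $\widetilde O(1)$ and the standard Gaussian $(w_{t-1},u_t)$. Expanding $z_tz_t^\top$ and applying martingale concentration to each entry gives $V_{T_0}\succeq(T_0-\widetilde O(\sqrt{T_0}))I\succeq\frac12T_0I$.

Assume also that all $\|w_t\|\le R$ and that Lemma 12 holds, and argue by induction on time. If the virtual disturbances so far have norm at most $2R$, then the $z_s$ so far are $\widetilde O(1)$. So every estimate formed from them satisfies
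$$\|(\widehat\Theta_t-\Theta)U_t^{1/2}\|=\widetilde O(1),\qquad\|\widehat\Theta_t-\Theta\|=\widetilde O(T^{-1/4}).$$
Such an estimate is not replaced by zero, since $\|(A+E)^h\|\le\kappa(1-\gamma+\kappa\|E\|)^h$. The model is valid by the stability of $A$ and the identity
$$X_{h+1}-\widehat X_{h+1}=A(X_h-\widehat X_h)+(\Theta-\widehat\Theta_t)\widehat\Phi_h .$$
These bounds and the slow movement of the experts give $\varepsilon_t=\widetilde O(T^{-1/4})$. By (4) and (7),
$$\|v_t\|\le R+2R\sqrt H\varepsilon_t+\tfrac12\le2R,$$
which completes the induction.

For large enough $\beta$, the first term of $\varepsilon_t$ is at most $\max_\zeta\|N_t(M_t(\zeta))\|_F\le3b_t/2$. The second is $\widetilde O(T^{-1/2})$, except at the $\widetilde O(1)$ changes of model. The third is $\widetilde O(1/T)$. ∎

**Lemma 9 (forgetting).** *Let $t\ge t_1+D$, and suppose that $\|v_s\|\le2R$ for all $s<t-D$. Given $\mathcal F_{t-D}$, the law of $(\zeta_t,\nu_t)$ is within total variation distance*
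$$\widetilde O\Big(1/T+\sum_{s=t-D}^{t-1}\varepsilon_s\Big)$$
*of $\mathrm{Unif}(\Xi)\otimes\mathcal N(0,I)$.*

**Proof.** By (5), the conditioning fixes $\Phi_s^\zeta$ for $s\le t$. It also fixes $\varepsilon_s$ for $s<t$. Consider first the *ideal chain*, which follows (7) with $e_s=0$ for $s\ge t-D$. By (4), all its virtual disturbances have norm at most $2R$, except with probability $1/T$.

Given $v_{<s}$, one step of this chain is a Markov kernel from $\zeta_s$ to $(\zeta_{s+1},v_s)$. The kernel has two properties.

- *It maps the uniform law to $\mathrm{Unif}(\Xi)\otimes\mathcal N(0,I)$.* If $\zeta_s$ is uniform, then step 3 samples its exact posterior given $x_{s+1}$. So $(\zeta_{s+1},x_{s+1})$ has the law of $(\zeta_s,x_{s+1})$, and $(\zeta_{s+1},v_s)$ has the law of $(\zeta_s,w_s)$.
- *It contracts total variation by a factor of $1/4$ whenever (4) applies.* Its output depends on $\zeta_s$ only through $x_{s+1}$, and $\mathcal N(\mu,I)$ is within distance $\|\mu-\mu'\|/2$ of $\mathcal N(\mu',I)$.

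Let $\psi_s$ be the distance from the law of $(\zeta_s,v_{<s})$ to $\mathrm{Unif}(\Xi)\otimes\mathrm{Law}(v_{<s})$. Let $\psi_s'$ be the distance from the law of $(\zeta_{s+1},v_s,v_{<s})$ to $\mathrm{Unif}(\Xi)\otimes\mathcal N(0,I)\otimes\mathrm{Law}(v_{<s})$.

The two properties, applied conditionally on $v_{<s}$, give $\psi_s'\le\psi_s/4+1/T$. The triangle inequality gives $\psi_{s+1}\le2\psi_s'$. For $s\ge t-H$, it follows that $\psi_s\le2^{-H}+4/T\le5/T$, and so $\psi'_s\le3/T$. Adding these bounds over the last $H$ steps shows that the ideal law of $(\zeta_t,\nu_t)$ is within $3H/T$ of the product law.

Finally, couple the actual and ideal chains one step at a time. While they agree and the virtual disturbances have norm at most $2R$, (7) shows that they separate at step $s$ with probability at most $R\sqrt H\varepsilon_s$. ∎

**Proof of Theorem 2.** Let $f_t$ be $\mathcal F_{t-D}$-measurable, $1$-Lipschitz functions with $f_t(0)=0$. Clip $f_t$ at a level $\widetilde O(1)$ that $f_t(z_t)$ does not reach on the event of Lemma 8. Since $z_t=\Phi_t^{\zeta_t}\nu_t$, Lemmas 9 and 14 give, w.h.p.,
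$$\Big|\sum_t\big(f_t(z_t)-\mathbb E_{\zeta,\omega}f_t(\Phi_t^\zeta\omega)\big)\Big|=\widetilde O\Big(\sqrt T+\sum_t\varepsilon_t\Big), \tag{8}$$
where $\zeta$ is uniform on $\Xi$. We apply this twice.

First take $f_t(z)=\frac12T^{1/4}\|U_t^{-1/2}z\|$, which is $1$-Lipschitz once $V_{T_0}\succeq\frac12T_0I$. Using $\sum_t\varepsilon_t=\widetilde O(T^{3/4})$, we get
$$\sum_t\mathbb E_{\zeta,\omega}\|U_t^{-1/2}\Phi_t^\zeta\omega\|\le\sum_t\|U_t^{-1/2}z_t\|+\widetilde O(\sqrt T)=\widetilde O(\sqrt T).$$
The last step uses Lemma 13 and Cauchy–Schwarz, since $V_t\preceq2U_t$ in all but $\widetilde O(1)$ rounds. Any matrix $Q$ satisfies $\mathbb E\|Q\omega\|\ge\sqrt{2/\pi}\,\|Q\|_F$. So (3) gives $\sum_tb_t=\widetilde O(\sqrt T)$, and Lemma 8 then gives $\sum_t\varepsilon_t=\widetilde O(\sqrt T)$.

Now take $f_t=c_t$. Since $F_t$ is convex and $\mathbb E_\zeta\lambda_{t,k}(\zeta)=q_{t,k}$, (8) yields
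$$\sum_tc_t(z_t)\le\sum_t\mathbb E_\zeta F_t(\Phi_t^\zeta)+\widetilde O(\sqrt T)\le\sum_{t,k}q_{t,k}F_t(\widehat\Phi_t(M_{t,k}))+\widetilde O(\sqrt T).$$
The rounds before $t_1$ cost $\widetilde O(\sqrt T)$, and Lemma 4 completes the proof. ∎

## A Proof of Theorem 3

We first build known systems in which the adversary can charge the learner for using its inputs. We then add one unknown parameter, which can be learned only through those inputs.

We may assume that $\mathbb E\|u_t\|^2<\infty$ for all $t$, since otherwise the costs below make the expected regret infinite. All these costs are convex, and they meet the growth condition after division by an absolute constant.

### A.1 Charging for exploration

A *trap* consists of a known system and a $D$-delayed adversary. The input is $u_t\in\mathbb R^d$, with $d\le3$. The state contains a block $g_t\in\mathbb R^d$ of pure noise with identity covariance. Let $C(s)$ be the total cost of the policy $u=sg$ on the realized cost functions. Put
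$$T'=T-D,\qquad\mathcal I=\mathbb E\sum_{t\le T'}\|u_t\|^2.$$
The trap has *price* $\alpha\in(0,1]$ if the following hold for every learner.

- For $s=\pm1$, $C(s)=C(0)+sZ$, where $Z$ is a function of $u_1,\dots,u_{T'}$ and the trap's noise.
- The learner's *excess*, meaning its total cost minus $C(0)$, has mean at least $\alpha\mathcal I-1$.

**Lemma 10.** *There are traps with*

- *(a) sub-Gaussian noise and price $1/D$;*
- *(b) Gaussian noise and price $\Omega(1/(D^2\log T))$;*
- *(c) noise $\mathcal N(0,I)$, state dimension $D+1$, and price $\Omega(1/\sqrt{\log T})$.*

**Proof.** In each case the adversary chooses a scalar $\sigma_t\in[-1,1]$, with $\sigma_t=0$ for $t\le D$. Put $\Lambda=8\log T$. In (a) and (b) the state is $(g_t,g_{t-1},u_{t-1})$, whose last two blocks are noiseless, and $g_0=u_0=0$.

**(a)** Let $g_t$ be a uniform sign. Put $s_t=u_tg_t$ and $\sigma_{t+D}=\operatorname{sign}(s_t)/D$. The cost is
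$$\max\{u_t^2,g_t^2\}+\sum_\pm\max\{|u_t\pm u_{t-1}|,\,|g_t\pm g_{t-1}|\}+|g_t+\sigma_tu_t| .$$
The first condition holds with $Z=\sum_t\sigma_t$. For $t\ge2$, one of $g_t\pm g_{t-1}$ vanishes, and the corresponding maximum equals $|s_t-s_{t-1}|$. So the excess is at least
$$\sum_t(u_t^2-1)_++\sum_{t\ge2}|s_t-s_{t-1}|+\frac1D\sum_{t\le T'}\operatorname{sign}(s_t)s_{t+D}.$$
Now $\operatorname{sign}(s_t)s_{t+D}\ge|s_t|-\sum_{i=t+1}^{t+D}|s_i-s_{i-1}|$, and each increment appears for at most $D$ values of $t$. Hence the excess is at least $\sum_t(u_t^2-1)_++D^{-1}\sum_{t\le T'}|u_t|$. The claim follows from $u^2\le|u|+(u^2-1)_+$.

**(b)** Let $g_t\sim\mathcal N(0,I_3)$, so that $\mathbb E\|g_t\|\ge1$ and $\mathbb E\|g_t\|^{-2}=1$. Put $\bar g_t=(g_t,g_{t-1})$ and $\bar u_t=(u_t,u_{t-1})$. The cost is
$$E_t^2+\|g_t+\sigma_tu_t\|,\qquad E_t=\tfrac12\big(\|\bar g_t+\bar u_t\|+\|\bar g_t-\bar u_t\|\big).$$
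Let $s_t\in[-1,1]$ minimize $\|\bar u_t-s\bar g_t\|$, and let $\Delta_t$ be the minimum. The adversary sets
$$\sigma_{t+D}=\eta\chi_ts_t,\qquad\chi_t=\min\{1,\|g_t\|^2/\Lambda\},\qquad\eta=\frac1{28D^2}.$$
Under $u=sg$ with $|s|\le1$, we have $E_t=\|\bar g_t\|$. So the first condition holds with $Z=\sum_t\sigma_t\|g_t\|$.

In general $E_t^2\ge\|\bar g_t\|^2+\Delta_t^2$. To see this, note that $\bar u_t$ lies on an ellipse with foci $\pm\bar g_t$ and semi-axes $E_t$ and $b=(E_t^2-\|\bar g_t\|^2)^{1/2}$. Write it as $(E_t\cos\phi,b\sin\phi)$. Its distance to $(\|\bar g_t\|\cos\phi,0)$ is at most $b$, because $E_t-\|\bar g_t\|\le b$.

The excess is therefore at least $\sum_t(\Delta_t^2+J_t)$, where $J_t=\sigma_ts_t\|g_t\|-|\sigma_t|\Delta_t$. The input $u_i$ is within $\Delta_i$ of $s_ig_i$ and within $\Delta_{i+1}$ of $s_{i+1}g_i$. Hence
$$|s_{i+1}-s_i|\le(\Delta_i+\Delta_{i+1})/\|g_i\|.$$
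For $t\le T'$, this gives
$$J_{t+D}\ge\eta\chi_ts_t^2\|g_{t+D}\|-\eta\chi_t|s_t|\Big(\Delta_{t+D}+\sum_{i=t}^{t+D-1}\frac{\|g_{t+D}\|}{\|g_i\|}(\Delta_i+\Delta_{i+1})\Big).$$
Apply $x\Delta\le\Delta^2/(8D)+2Dx^2$ to each subtracted term. Each $\Delta_i$ occurs at most twice, so
$$J_{t+D}\ge\eta\chi_ts_t^2\big(\|g_{t+D}\|-2D\eta Q_t\big)-\frac1{4D}\sum_{i=t}^{t+D}\Delta_i^2,\qquad Q_t=\chi_t\Big(1+2\sum_{i=t}^{t+D-1}\frac{\|g_{t+D}\|^2}{\|g_i\|^2}\Big).$$
Given the history through round $t$, the mean of $Q_t$ is at most $1+6D\le7D$. For the term $i=t$ this uses $\chi_t\le\|g_t\|^2$. Summing over $t$, the mean excess is at least
$$\tfrac12\,\mathbb E\sum_t\Delta_t^2+\tfrac\eta2\,\mathbb E\sum_{t\le T'}\chi_ts_t^2 .$$
Finally,
$$\|u_t\|^2\le2\Delta_t^2+2\Lambda\chi_ts_t^2+2\|g_t\|^2\mathbf 1\{\|g_t\|^2>\Lambda\},$$
and the last term has mean at most $1/T$. The price is thus $\eta/(4\Lambda)$.

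**(c)** Let $g_t\sim\mathcal N(0,1)$. The rest of the state is a shift register $y_t\in\mathbb R^D$. Its first coordinate receives $u_t$, and every coordinate receives standard Gaussian noise. So $y_{t+D,D}$ equals $u_t$ plus noise that is the same for all policies.

Use the cost $\max\{u_t^2,g_t^2\}+\sigma_ty_{t,D}$, with $\sigma_{t+D}=\operatorname{sign}(u_t)$. Then $Z=\sum_{t\le T'}\operatorname{sign}(u_t)g_t$, and the excess equals $\sum_t(u_t^2-g_t^2)_++\sum_{t\le T'}|u_t|$. The inequality
$$u^2\le\sqrt\Lambda\,|u|+(u^2-g^2)_++g^2\mathbf 1\{g^2>\Lambda\}$$
gives price $\Lambda^{-1/2}$. ∎

### A.2 Adding the unknown parameter

Append to a trap the state block
$$o_{t+1}=g_t-\vartheta u_t+n_t,\qquad n_t\sim\mathcal N(0,I_d),$$
where $\vartheta\in\{\pm\epsilon\}$ is unknown. Add $\|o_t\|^2$ to the cost for $2\le t\le T'+1$.

**Lemma 11.** *Suppose that $D\le T/2$ and the trap has price $\alpha\ge T^{-1/2}$. Let $\epsilon=c_0(\alpha/T)^{1/3}$ for a small absolute constant $c_0$. Then every learner has expected regret at least $\epsilon T/4$ for one of the two values of $\vartheta$.*

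**Proof.** Subscripts indicate the value of $\vartheta$. Relative to the zero policy, the added cost of the policy $s=\pm1$ is
$$-2\vartheta s\sum_{t\le T'}\langle g_t,g_t+n_t\rangle+\epsilon^2\sum_{t\le T'}\|g_t\|^2.$$
This equals $-2d\vartheta sT'$ up to an error of mean absolute value $O(\epsilon\sqrt T+\epsilon^2T)$. For the learner, the corresponding mean is at least
$$-2\epsilon\sqrt{dT\mathcal I_\vartheta}\ge-\alpha\mathcal I_\vartheta/2-2d\epsilon^2T/\alpha.$$
Comparing with the better of $s=\pm1$ in hindsight gives
$$\mathbb E_\vartheta\,\mathrm{regret}_T\ge\tfrac12\alpha\mathcal I_\vartheta+\mathbb E_\vartheta|Z-2d\vartheta T'|-O\big(1+\epsilon\sqrt T+\epsilon^2T/\alpha\big).$$
Since $\epsilon/\alpha\le c_0$ and $\epsilon T\ge c_0\sqrt T$, the error term is at most $\epsilon T/4$ for small $c_0$ and large $T$.

If $\mathcal I_{+\epsilon}\ge1/(4\epsilon^2)$, then the first term is at least $\epsilon T/(8c_0^3)\ge\epsilon T$, and we are done.

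Otherwise, consider the joint law of the learner's coins, the trap's noise, and the trajectory through time $T'$. These variables determine $Z$. The rule that selects the costs does not involve $\vartheta$. By the chain rule, the relative entropy between the two laws is at most $2\epsilon^2\mathcal I_{+\epsilon}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Therefore
$$\mathbb E_{+\epsilon}|Z-2d\epsilon T'|+\mathbb E_{-\epsilon}|Z+2d\epsilon T'|\ge\tfrac12\cdot4d\epsilon T'\ge\epsilon T,$$
and one of the two terms is at least $\epsilon T/2$. ∎

**Proof of Theorem 3.** All the augmented systems have $\|B\|\le2$. Consider their closed-loop matrices under $u=sg$, for $s\in\{0,\pm1\}$.

In (a) and (b), these matrices have norm at most $2$ and square to zero, so they are $(4,1/2)$-stable. The state dimensions are $4$ and $12$. In (c), their powers have norm at most $2$ and vanish after the $D$-th. They are thus $(4,\gamma)$-stable when $\gamma D\le1/2$, and the state dimension is $D+2$. Larger dimensions are reached by adding unused coordinates.

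Lemmas 10 and 11 now give part 2. They also give the second term of part 1 whenever $\alpha\ge T^{-1/2}$, which in (a) and (b) implies $D\le T/2$. For smaller $\alpha$, that term is $O(\sqrt T)$.

It remains to prove the bound $\Omega(\sqrt T)$. On the first coordinates of $u$ and $g$, use the oblivious costs $|u_t-\sigma_tg_t|$ with independent uniform signs $\sigma_t$. Every learner pays at least $\mathbb E\sum_t|g_t|$ in expectation. The better of the policies $u=\pm g$ pays $\sum_t|g_t|-\big|\sum_t\sigma_t|g_t|\big|$, and the subtracted term has mean $\Omega(\sqrt T)$. ∎

## B Technical Lemmas

These facts are standard, and versions of them appear in [7]. All dimensions are $\widetilde O(1)$, and ridge estimates use regularization $1$.

**Lemma 12 (ridge regression).** *Let $y_s=\Theta\rho_s+w_s+e_s$, where $\rho_s$ is determined before $w_s$ is drawn and the $e_s$ are arbitrary. Put $G_t=I+\sum_{s\le t}\rho_s\rho_s^\top$. W.h.p., for all $t$, the ridge estimate satisfies*
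$$\|(\widehat\Theta_t-\Theta)G_t^{1/2}\|_F\le\widetilde O\big(1+\sqrt{\log\det G_t}\big)+\|\Theta\|_F+\Big(\sum_{s\le t}\|e_s\|^2\Big)^{1/2}.$$

**Proof.** The matrix on the left equals $\big(\sum_s(w_s+e_s)\rho_s^\top-\Theta\big)G_t^{-1/2}$. Apply the self-normalized bound of [1, Theorem 1] to each row of the noise term. The other two terms are bounded using $G_t\succeq\sum_s\rho_s\rho_s^\top$ and $G_t\succeq I$. ∎

**Lemma 13 (potential).** *Let $I\preceq V_0\preceq V_1\preceq\dots\preceq\widetilde O(T)I$. There are $\widetilde O(1)$ doubling times, and $V_t\preceq2V_{\tau_i}$ for $\tau_i\le t<\tau_{i+1}$. Moreover, $\sum_t\operatorname{tr}(V_t^{-1}(V_t-V_{t-1}))=\widetilde O(1)$.*

**Proof.** We have $0\le\log\det V_t=\widetilde O(1)$, which bounds the number of doublings. The eigenvalues of $V_{\tau_i}^{-1}V_t$ are at least $1$ and have product at most $2$. Since $1-x\le-\log x$, each trace is at most $\log\det V_t-\log\det V_{t-1}$. ∎

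**Lemma 14 (block concentration).** *Let $Y_t$ be adapted to a filtration $\mathcal G_t$, with $|Y_t|=\widetilde O(1)$, and let $h=\widetilde O(1)$. W.h.p.,*
$$\Big|\sum_{t\le T}\big(Y_t-\mathbb E[Y_t\mid\mathcal G_{t-h}]\big)\Big|=\widetilde O(\sqrt T).$$
*If $Y_t\ge0$, then w.h.p. also $\sum_{t\le\tau}\mathbb E[Y_t\mid\mathcal G_{t-h}]\le2\sum_{t\le\tau}Y_t+\widetilde O(1)$ for all $\tau\le T$. Both bounds hold simultaneously for any $e^{\widetilde O(1)}$ such sequences.*

**Proof.** Split the rounds into residue classes modulo $h$. In each class, apply Azuma's inequality for the first claim and Freedman's inequality for the second. Then take a union bound. ∎
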